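# Sharp limits of domain truncation for a degenerate Hamilton-Jacobi-Bellman equation with singularity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Hamilton-Jacobi-Bellman (HJB) equation of expected utility maximization under a fuel constraint has a singular initial condition. Lazgham (2016) removes the singularity by subtracting an explicit profile, and uses the same profile as Dirichlet datum on a bounded grid. We study the error caused by this truncation of the position variable, defining the truncated solution as the value of an exit problem. We assume zero drift, nondegenerate volatility, symmetric costs, and absolute risk aversion between two positive constants.

For homogeneous costs and long horizons, we prove a positive lower bound at every point that is closer to the boundary than to the origin in a distance of Agmon type. At all other points the error is exactly zero, for every horizon, in two cases: power costs on a symmetric interval, and quadratic costs in any dimension on domains that are solid in the principal axes. For quadratic costs on $]-L,L[$, the region of exactness is $|x|\le L/\sqrt2$, whatever the utility. In this last setting, with exponential utility and $\Delta t/\Delta x\to0$, the explicit scheme converges to the truncated solution, so the error survives mesh refinement.

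## 1. Introduction

In this paper, we ask on which part of a bounded computational domain the singular HJB equation of portfolio liquidation is solved correctly. The equation was studied by Schied, Schöneborn and Tehranchi (2010) for exponential utility, and by Lazgham (2015a, 2015b) for bounded absolute risk aversion. Lazgham (2016) takes the logarithm of the value function and subtracts a profile $\tilde u$, which corresponds to riskless liquidation at constant speed. That paper then gives convergence results in the manner of Barles and Souganidis (1991).

These results concern an unbounded grid. The computations in the same paper use a bounded grid, with $\tilde u$ prescribed on its boundary. Remark 3.5 there notes that $\tilde u$ is not asymptotically correct for large positions, but the errors observed in the test case are small, and the effect of the boundary is not analyzed. We show that convergence to the value function does not extend to the whole bounded grid, and we find how far it does extend.

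Localization errors are usually estimated through the probability of reaching the artificial boundary, or through equivalent barriers. See Barles, Daher and Romano (1995), Kangro and Nicolaides (2000) and, for a recent sufficient margin in a discounted problem, Kim, Jang and Kim (2026). Nakano (2026) treats truncated domains for compact control sets. Picarelli, Reisinger and Rotaetxe Arto (2020) estimate the discretization error for a given Dirichlet problem. In our problem the speed is unbounded, so the boundary can be reached with probability one in any time. Moreover, the boundary datum rewards this, because it ignores the remaining risk.

The answer depends on the distances $D_0(x)$ and $D_O(x)$ from $x$ to the origin and to the boundary of the domain $O$, for a length that does not involve the utility. Let $e(T,x,r)\ge0$ be the truncation error, measured in cash, and let the risk aversion lie in $[A_1,A_2]$. Under Assumption 2.1 we prove, with an explicit constant $c(A)$,

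$$
c(A_1)\big(D_0(x)-D_O(x)\big)^+\le\liminf_{T\to\infty}\inf_r e(T,x,r)\le\sup_{T,r}e(T,x,r)\le c(A_2)\big(D_0(x)-D_O(x)\big)^+ .
$$

The first inequality holds for homogeneous costs on every bounded domain (Theorem 3.2). The last one holds for power costs on $]-L,L[$ (Theorem 4.2). It also holds for quadratic costs on solid domains, such as boxes and ellipsoids aligned with the principal axes (Theorem 4.5), and it fails without a geometric assumption (Remark 4.7).

For the cost $\lambda|\xi|^p$ on $]-L,L[$, the truncation is therefore exact for all horizons precisely when

$$|x|\le 2^{-p/(3p-2)}L.$$

For general symmetric costs it is exact on $|x|\le L/2$, and $1/2$ is the best constant valid for all costs.

These theorems concern the exit problem associated with the Dirichlet condition. We prove that the explicit finite difference scheme converges to the value of this problem only in the test case of Lazgham (2016): one asset, quadratic costs and exponential utility (Theorem 5.3). The revenue variable is not truncated, except in Remark 3.4.

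Two earlier ideas are close to ours. For exponential utility the equation is of first order, and the competition between two distances is familiar from the large-time theory of Cauchy-Dirichlet problems; see Mitake (2008). For general utility and infinite horizon, Schöneborn (2016) compares strategies on the clock of their accumulated variance, building on Schied and Schöneborn (2009). We use this time change throughout.

The time change does not by itself give the upper bound. A strategy that moves inward accumulates variance more slowly than one that moves outward, so its clock can overrun the deadline. Our main step is an adapted coupling that meets the deadline while preserving the cost in excess of linear liquidation. To our knowledge, the region of exactness has not been determined before.

## 2. Modeling framework

We use the model of Lazgham (2016) with zero drift, as in the numerical examples of that paper.

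**Assumption 2.1.** The matrix $\sigma\in\mathbb R^{d\times m}$ is such that $\Sigma=\sigma\sigma^\top$ is positive definite. The cost $f:\mathbb R^d\to[0,\infty[$ is even, strictly convex, superlinear and of class $C^1$, with $f(0)=0$. The utility $u\in C^2(\mathbb R)$ satisfies $u'>0$ and

$$0<A_1\le -u''/u'\le A_2. \tag{2.1}$$

The set $O\subset\mathbb R^d$ is open and bounded, and contains $0$.

Write $q(x)=x^\top\Sigma x$. A *strategy* for $(T,x)$ consists of a filtered probability space satisfying the usual conditions, an $m$-dimensional Brownian motion $B$ on it, and a progressively measurable process $\xi$ such that

$$X_t:=x-\int_0^t\xi_s\,ds,\qquad X_T=0,\qquad \mathbb E\int_0^T\big(q(X_t)+f(\xi_t)\big)dt<\infty .$$

The revenues and the value function are

$$R_t=r+M_t-\int_0^tf(\xi_s)\,ds,\qquad M_t=\int_0^tX_s^\top\sigma\,dB_s,\qquad V(T,x,r)=\sup\mathbb E[u(R_T)].$$

The expectations are defined, since $u$ is bounded above.

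Letting the probability space vary does not change $V$. Indeed, $\mathbb E[\xi_t\mid B]$ is a strategy adapted to the filtration of $B$, and its revenues dominate $\mathbb E[R_T\mid B]$. By Jensen's inequality it is at least as good as $\xi$. In particular, $V$ is concave in $r$.

The associated HJB equation is

$$V_t=\tfrac12q(x)V_{rr}+\sup_\xi\big(-\xi\cdot\nabla_xV-f(\xi)V_r\big), \tag{2.2}$$

with initial value $u(r)$ at $x=0$ and $-\infty$ elsewhere. For a constant $\bar B>u$, Lazgham (2016) computes $W=\log(\bar B-V)$, imposing on $\partial O$ the values

$$\tilde u(T,x,r)=\log\big(\bar B-u(r-Tf(x/T))\big).$$

Equation (2.2) with this boundary condition is the dynamic programming equation of the following exit problem.

**Definition 2.2.** For $t<T$, let $Y_t=X_t/(T-t)$ and $\rho_t=R_t-(T-t)f(Y_t)$. Put $\rho_T=R_T$ and $\tau=T\wedge\inf\{t:X_t\notin O\}$. The *truncated value function* is

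$$V^O(T,x,r)=\sup\mathbb E[u(\rho_\tau)],\qquad x\in O,$$

where the supremum runs over all strategies for $(T,x)$.

We will use the Weierstrass excess function

$$\beta(\xi,y)=f(\xi)-f(y)-\nabla f(y)\cdot(\xi-y)\ge0.$$

**Lemma 2.3.**

(i) *For $t\le T$,*
$$\rho_t=r-Tf(x/T)+M_t-\int_0^t\beta(\xi_s,Y_s)\,ds. \tag{2.3}$$
*For stopping times $\theta\le\theta'\le T$, we have $\mathbb E[u(\rho_{\theta'})]\le\mathbb E[u(\rho_\theta)]$, and likewise for $R$.*

(ii) *Let $a$ be a random variable measurable with respect to a $\sigma$-field $\mathcal G$. If $\mathbb E[e^{-A_2Z}\mid\mathcal G]\le1$, then $\mathbb E[u(a+Z)]\ge\mathbb E[u(a)]$. If $\mathbb E[e^{-A_1Z}\mid\mathcal G]\ge1$, then $\mathbb E[u(a+Z)]\le\mathbb E[u(a)]$.*

(iii) *$V$ is continuous and strictly increasing in $r$, and*
$$V(T,x,r)\le V^O(T,x,r)\le u\big(r-Tf(x/T)\big)\le V\big(T,x,r+A_2q(x)T/6\big).$$

*Proof.* (i) Since $\dot Y_t=(Y_t-\xi_t)/(T-t)$, the derivative of $(T-t)f(Y_t)$ is $\beta(\xi_t,Y_t)-f(\xi_t)$. Moreover, $(T-t)f(Y_t)\le\int_t^Tf(\xi_s)ds\to0$ as $t\uparrow T$. This gives (2.3). Both $\rho$ and $R$ are supermartingales, so optional sampling and Jensen's inequality give the second assertion.

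(ii) Integrating (2.1) twice yields, for all real $a$ and $y$,

$$u'(a)\frac{1-e^{-A_2y}}{A_2}\le u(a+y)-u(a)\le u'(a)\frac{1-e^{-A_1y}}{A_1}.$$

Now take conditional expectations.

(iii) The first two inequalities follow from (i). The revenues of the linear strategy are Gaussian, with mean $r-Tf(x/T)$ and variance $q(x)T/3$, so the third follows from (ii). The concave function $V(T,x,\cdot)$ is thus finite, smaller than $\sup u$, and tends to $\sup u$ as $r\to\infty$. Hence it is continuous and strictly increasing. ∎

**Definition 2.4.** The *truncation error* is the unique number $e=e(T,x,r)\ge0$ with

$$V^O(T,x,r)=V(T,x,r+e).$$

The *region of exactness* is

$$E(O)=\{x\in O:\ e(T,x,r)=0\text{ for all }T>0,\ r\in\mathbb R\}.$$

By Lemma 2.3 (iii), $0\in E(O)$.

## 3. Agmon distance, time change and lower bound

Suppose that $f$ is homogeneous of degree $p>1$. Put $p'=p/(p-1)$ and $\alpha=3-2/p$. For an absolutely continuous path $\gamma$, define

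$$\ell(\gamma)=\int f(\dot\gamma)^{1/p}q(\gamma)^{1/p'}ds .$$

This length is independent of parametrization and orientation. For $p=2$ it is the length of Agmon (1982).

Let $D_0(x)$ and $D_O(x)$ be the infima of $\ell$ over paths from $x$ to $0$ and from $x$ to $\mathbb R^d\setminus O$, respectively. Set

$$\Gamma(x)=\big(D_0(x)-D_O(x)\big)^+.$$

The function $D_0$ is continuous, positive off the origin, and homogeneous of degree $\alpha$. In particular, $\Gamma>0$ near $\partial O$. Young's inequality gives

$$f(\xi)+\tfrac A2q(x)\ge c(A)f(\xi)^{1/p}q(x)^{1/p'},\qquad c(A):=p^{1/p}(p'A/2)^{1/p'}, \tag{3.1}$$

with equality when $(p-1)f(\xi)=\frac A2q(x)$.

Two cases are explicit. If $d=1$, $\Sigma=\sigma^2$ with $\sigma>0$, $f(\xi)=\lambda|\xi|^p$ and $O=]-L,L[$, then

$$D_0(x)=\frac{\lambda^{1/p}\sigma^{2/p'}}\alpha|x|^\alpha,\qquad \Gamma(x)=\frac{\lambda^{1/p}\sigma^{2/p'}}\alpha\big(2|x|^\alpha-L^\alpha\big)^+. \tag{3.2}$$

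If $f$ is a quadratic form, a linear change of coordinates to *principal axes* gives

$$f(\xi)=|\xi|^2,\qquad q(x)=|Kx|^2,\qquad K=\operatorname{diag}(k_1,\dots,k_d),\quad 0<k_1\le\dots\le k_d. \tag{3.3}$$

Then $c(A)=\sqrt{2A}$ and $D_0(x)=\frac12x\cdot Kx$. Indeed, the gradient of $\frac12x\cdot Kx$ has norm $|Kx|$, and the paths $e^{\pm sK}x$ follow this gradient.

Under (3.3), twice the distance from $x$ to a set equals the infimum of

$$\int_0^S\big(|\dot\gamma|^2+|K\gamma|^2\big)ds \tag{3.4}$$

over all durations $S$ and all paths from $x$ to that set. One inequality is (3.1). For the other, run a path at speed $|K\gamma|+\varepsilon$ and let $\varepsilon\downarrow0$.

The next lemma is the variance time change. It does not need homogeneity of $f$.

**Lemma 3.1.** *Take a strategy for $(T,x)$, a stopping time $\theta\le T$, and an adapted process $z$ with $z_0=x$ that is absolutely continuous on $[0,\theta]$. Suppose that $X$ and $z$ do not vanish on $[0,\theta]$, and put*

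$$C_t=\int_0^t\frac{q(X_s)}{q(z_s)}\,ds,\qquad w_t=-\dot z_t/\dot C_t,\qquad S=C_\theta .$$

*There are a filtration $(\mathcal G_s)$ and a $(\mathcal G_s)$-Brownian motion $\hat B$ such that $S$ is a stopping time and $\mathcal G_S=\mathcal F_\theta$. The process $\hat X_{C_t}:=z_t$ is adapted on $[0,S]$, has selling speed $\hat\xi_{C_t}=w_t$, and satisfies*

$$\int_0^S\hat X_s^\top\sigma\,d\hat B_s=M_\theta .$$

*Proof.* For $t\le\theta$, let $U_t$ be the orthogonal reflection exchanging the unit vectors $\sigma^\top X_t/|\sigma^\top X_t|$ and $\sigma^\top z_t/|\sigma^\top z_t|$, or the identity if they agree. After $\theta$, put $U_t=I$ and $\dot C_t=1$. Define

$$\mathcal G_s=\mathcal F_{C^{-1}(s)},\qquad \hat B_{C_t}=\int_0^t\dot C_s^{1/2}U_s\,dB_s.$$

By Lévy's theorem, $\hat B$ is a Brownian motion. The last assertion follows from $\dot C^{1/2}z^\top\sigma U=X^\top\sigma$. ∎

We can now prove the lower bound.

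**Theorem 3.2.** *Let $f$ be homogeneous of degree $p>1$. For every $x\in O$,*

$$\liminf_{T\to\infty}\ \inf_{r\in\mathbb R}e(T,x,r)\ge c(A_1)\Gamma(x).$$

*In particular, $E(O)\subset\{D_0\le D_O\}$.*

*Proof.* We may assume $\Gamma(x)>0$. Let $0<\varepsilon<\Gamma(x)$. Choose a path from $x$, stopped at its first exit from $O$, of length $l<D_O(x)+\varepsilon<D_0(x)$. It avoids the origin. Parametrize it by length as a Lipschitz path $g:[0,l]\to\overline O$. Then

$$f(g')\,q(g)^{p-1}=1\ \text{ a.e.},\qquad q(g)\ge q_0>0.$$

Let $S_0=l/(\varepsilon q_0)$ and $T>S_0$. Put

$$\delta_0=c(A_1)\big(D_0(x)-l\big),\qquad \delta=\delta_0-\varepsilon^{p-1}l-f(g(l))(T-S_0)^{1-p}.$$

Take any strategy for $(T,x)$, with initial revenues $r+\delta$.

*Step 1: a strategy that exits.* Define

$$\phi_t=\int_0^t\max\big\{f(\xi_s)^{1/p}q(X_s)^{1/p'},\ \varepsilon q(X_s)\big\}\,ds,\qquad\theta=\inf\{t:\phi_t=l\}.$$

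The path $X$ needs length at least $D_0(x)>l$ to reach $0$. Hence $\theta<T$, and $X$ does not vanish on $[0,\theta]$. Apply Lemma 3.1 to $z=g\circ\phi$. We have $S\le q_0^{-1}\int_0^\theta q(X)\,dt\le S_0$. By homogeneity,

$$\dot C f(w)=\frac{\dot\phi^{\,p}}{q(X)^{p-1}}=\max\{f(\xi),\varepsilon^pq(X)\}\le f(\xi)+\varepsilon^{p-1}\dot\phi .$$

Continue $\hat X$ linearly to $0$ on $[S,T]$, and give it initial revenues $r$. This is a strategy that leaves $O$ at time $S$. Its process $\hat\rho$ satisfies

$$\hat\rho_S\ge R_\theta-\delta-\varepsilon^{p-1}l-f(g(l))(T-S_0)^{1-p}=R_\theta-\delta_0 .$$

Therefore $V^O(T,x,r)\ge\mathbb E[u(R_\theta-\delta_0)]$.

*Step 2: the remaining cost of the original strategy.* Let $\theta'$ be the first time at which the length of $X$ reaches $D_0(x)$. Then $\theta\le\theta'\le T$, and $X$ has length at least $D_0(x)-l$ on $[\theta,\theta']$. By (3.1), the variable $Z=R_{\theta'}-R_\theta+\delta_0$ satisfies

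$$-A_1Z\ge-A_1(M_{\theta'}-M_\theta)-\frac{A_1^2}2\int_\theta^{\theta'}q(X_t)\,dt .$$

On $[0,\theta']$ we have $D_0(X_t)\le2D_0(x)$, so $X$ is bounded there. Novikov's criterion gives $\mathbb E[e^{-A_1Z}\mid\mathcal F_\theta]\ge1$. By Lemma 2.3 and Step 1,

$$\mathbb E[u(R_T)]\le\mathbb E[u(R_{\theta'})]\le\mathbb E[u(R_\theta-\delta_0)]\le V^O(T,x,r).$$

Taking the supremum over strategies, we get $e(T,x,r)\ge\delta$ for all $r$. Let $T\to\infty$, and then $\varepsilon\downarrow0$. ∎

For quadratic costs with $k_d/k_1$ bounded, it follows that every domain is exact only on an exponentially small fraction of its volume.

**Corollary 3.3.** *Under (3.3), $E(O)$ is contained in a set of Lebesgue measure at most*

$$\Big(1+\frac{2\sqrt{k_1k_d}}{k_1+k_d}\Big)^{-d/2}|O|.$$

*Proof.* From $(K-k_1I)(k_dI-K)\ge0$ we get Kantorovich's inequality

$$2\sqrt{k_1k_d}\,|x||Kx|\le|Kx|^2+k_1k_d|x|^2\le(k_1+k_d)\,x\cdot Kx.$$

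Let $s>1$ satisfy $s^2<1+2\sqrt{k_1k_d}/(k_1+k_d)$. For $x\in E(O)\setminus\{0\}$, the segment from $x$ to $sx$ has length $\frac12(s^2-1)|x||Kx|<D_0(x)\le D_O(x)$. Thus $E(O)\subset s^{-1}O$ for every such $s$. ∎

**Remark 3.4.** Lazgham (2016) also imposes $\tilde u$ at $r=\pm r_{\max}$. This replaces $\tau$ by an earlier stopping time, which can only increase the truncated value, by Lemma 2.3 (i). Theorem 3.2 therefore persists under this additional truncation. The upper bounds below do not cover it. ◇

## 4. Upper bounds and region of exactness

### 4.1. Reduction to a pathwise problem

Given a strategy that may use the boundary, we look for one that liquidates and does almost as well. In the notation of Lemma 3.1, we write $h_t=T-C_t$ for the time left to the new strategy. The *excess* of a path $\gamma:[0,h]\to\mathbb R^d$ ending at $0$ is

$$\int_0^h\Big(f(\dot\gamma)+\frac{A_2}2q(\gamma)\Big)ds-hf(\gamma_0/h).$$

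The linear path has excess $A_2q(\gamma_0)h/6$.

**Lemma 4.1.** *Fix $T>0$, $x\in O$ and $\delta_1,\delta_2\ge0$. Suppose that every strategy admits $z$ and $\theta$ as in Lemma 3.1, with $z$ bounded, $\theta\le\tau$ and $h_\theta>0$, such that:*

(a) $\displaystyle\int_0^\theta\dot C_t\,\beta(w_t,z_t/h_t)\,dt\le\int_0^\theta\beta(\xi_t,Y_t)\,dt+\delta_1$;

(b) *there is a bounded $\mathcal F_\theta$-measurable path $\gamma$ from $z_\theta$ to $0$, of duration $h_\theta$ and excess at most $\delta_2$.*

*Then $e(T,x,r)\le\delta_1+\delta_2$ for all $r$.*

*Proof.* Follow $\hat X$ up to $S$ and then follow $\gamma$, with initial revenues $r+\delta_1+\delta_2$. By (2.3), (a) and (b), the total cost is at most $\int_0^Tf(\xi)dt+\delta_1+\delta_2$, so this is a strategy. By (2.3) and (a), $\hat\rho_S\ge\rho_\theta+\delta_2$.

Given $\mathcal F_\theta$, the variable $Z=\hat R_T-\hat\rho_S+\delta_2$ is Gaussian, and (b) gives $\mathbb E[e^{-A_2Z}\mid\mathcal F_\theta]\le1$. Lemma 2.3 yields

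$$\mathbb E[u(\hat R_T)]\ge\mathbb E[u(\hat\rho_S-\delta_2)]\ge\mathbb E[u(\rho_\theta)]\ge\mathbb E[u(\rho_\tau)].$$

Take the supremum over strategies. ∎

### 4.2. Construction in the one-dimensional case

**Theorem 4.2.** *Let $d=1$ and $O=]-L,L[$. Let $p\ge1$ be such that $f(\xi)/\xi^p$ is nondecreasing on $]0,\infty[$, and put $\alpha=3-2/p$.*

(i) *If $|x|\le2^{-1/\alpha}L$, then $e(T,x,r)=0$ for all $T$ and $r$.*

(ii) *If $f(\xi)=\lambda|\xi|^p$ with $p>1$, then $e(T,x,r)\le c(A_2)\Gamma(x)$ for all $T$, $r$ and $x\in O$.*

*Proof.* By symmetry, let $0<x<L$. Put $z_*=\big((2x^\alpha-L^\alpha)^+\big)^{1/\alpha}<x$. Take $0<\varepsilon<T$ with $y:=z_*+\varepsilon<x$.

*Step 1: the coupling.* Given a strategy, consider the reflected system

$$h_t=T-\int_0^t\frac{X^2}{z^2}\,ds,\qquad z_t=x-\int_0^t\max\Big\{\frac{X^2}{zh},\ \Big(\frac{|X|}z\Big)^{\alpha-1}\xi^-\Big\}ds-\Lambda_t,\qquad z_t\le X_t .$$

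Here $\Lambda$ is continuous and nondecreasing, starts at $0$, and increases only when $z=X$. We stop at the first time $\theta$ at which $z=y$ or $h=\varepsilon$.

Replacing $z$ and $h$ in the coefficients by $z\vee y$ and $h\vee\varepsilon$ makes them Lipschitz, with a pathwise integrable constant. The Skorokhod map is Lipschitz in the supremum norm, so Picard iteration gives a unique adapted solution. The process $\Lambda$ is a running maximum of an absolutely continuous function, and hence is absolutely continuous.

On $[0,\theta]$ we have $X\ge z\ge y$. Therefore $h_t\le T-t$ and $\theta\le T-\varepsilon$. Moreover,

$$\frac d{dt}z^\alpha\le-\alpha X^{\alpha-1}\xi^-\le-\frac d{dt}X^\alpha.$$

It follows that $X^\alpha\le2x^\alpha-y^\alpha<L^\alpha$ on $[0,\theta]$, so $\theta\le\tau$.

*Step 2: condition (a), with $\delta_1=0$.* We have $\beta(w,v)=\int_v^w(f'(s)-f'(v))\,ds$. This is nonincreasing in $v$ for $v\le w$, and nondecreasing for $v\ge w$. Also $\beta(w,0)=f(w)$.

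*First case: $\dot\Lambda_t>0$.* For almost every such $t$ we have $z=X$ and $\dot z=\dot X$. Thus $\dot C=1$ and $w=\xi\ge z/h\ge Y$. This gives $\beta(w,z/h)\le\beta(\xi,Y)$.

*Second case: $\dot\Lambda_t=0$.* Here $w=\max\{z/h,\ (z/X)^{2/p}\xi^-\}$. If $w=z/h$, then $\beta(w,z/h)=0$. Otherwise $\xi<0<Y$, and the assumption on $f$ gives

$$\dot C\,\beta(w,z/h)\le\frac{X^2}{z^2}f\big((z/X)^{2/p}\xi^-\big)\le f(\xi)\le\beta(\xi,Y).$$

*Step 3: condition (b).* If $h_\theta=\varepsilon$, use the linear path, whose excess is at most $A_2q(x)\varepsilon/6$. Otherwise $z_\theta=y$. Take a nonincreasing, locally absolutely continuous path $g:[0,\infty[\to[0,y]$ with $g_0=y$, and put

$$\gamma_s=\min\{g_s,\ y(1-s/h_\theta)\}.$$

The excess of $\gamma$ is at most $I:=\int_0^\infty\big(f(\dot g)+\frac{A_2}2q(g)\big)ds$.

In case (i) we have $y=\varepsilon$, and the choice $g_s=\varepsilon e^{-s}$ gives $I\to0$ as $\varepsilon\downarrow0$. In case (ii), let $g$ decrease to $0$ with equality in (3.1) for $A=A_2$. By (3.2),

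$$I=c(A_2)D_0(y)\longrightarrow c(A_2)D_0(z_*)=c(A_2)\Gamma(x).$$

Lemma 4.1 concludes the proof. ∎

By convexity, part (i) always applies with $p=1$, so $[-L/2,L/2]\subset E(O)$ for every cost. Theorem 3.2 and (3.2), with $p\downarrow1$, show that no larger constant works for all costs.

### 4.3. Construction for quadratic costs in any dimension

Throughout this subsection we use the coordinates (3.3).

**Definition 4.3.** The set $O$ is *solid* if $x\in O$ and $|y_j|\le|x_j|$ for all $j$ imply $y\in O$.

**Lemma 4.4.** *Let $O$ be solid and let $X$ be an absolutely continuous path. For almost every $t$ there is $\pi\in\mathbb R^d$ with $\frac d{dt}D_O(X_t)=\pi\cdot\dot X_t$ such that, at $x=X_t$,*

$$|\pi|\le|Kx|,\qquad \pi\cdot x\le2D_O(x),\qquad \pi_j\le k_jx_j\ \text{ whenever }x_j>0. \tag{4.1}$$

*Proof.* The function $D_O$ is locally Lipschitz. Where both $X$ and $D_O\circ X$ are differentiable, the derivative of the latter is a directional derivative of $D_O$. It therefore equals $\pi\cdot\dot X_t$ for some $\pi$ in the generalized gradient of $D_O$. This set is the convex hull of the limits of nearby gradients (Clarke, 1983, Proposition 2.1.2 and Theorem 2.5.1). The conditions (4.1) pass to such limits and convex combinations. So it suffices to check them for $\pi=\nabla D_O(x)$ at points of differentiability.

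The first condition follows from the definition of the length. For $s\ge1$, multiplication by $s$ maps the complement of $O$ into itself and multiplies lengths by $s^2$. Hence $D_O(sx)\le s^2D_O(x)$, which gives the second.

For the third, let $x_j>0$, and let $x'$ be obtained by increasing $x_j$ to $x_j'$. Given a path $\gamma:[0,S]\to\mathbb R^d$ from $x$ to the complement of $O$, replace its $j$-th coordinate by

$$\max\{|\gamma_j(s)|,\ x_j'e^{-k_js}\}.$$

The new path starts at $x'$ and, by solidity, ends outside $O$. For any real path $\varphi$,

$$\int_0^S(\dot\varphi^2+k_j^2\varphi^2)\,ds=\int_0^S(\dot\varphi+k_j\varphi)^2ds+k_j\varphi(0)^2-k_j\varphi(S)^2 .$$

Passing from $\gamma_j$ to $|\gamma_j|$ does not change the left-hand side. Passing from $|\gamma_j|$ to the maximum increases neither the first nor the last term on the right. By (3.4),

$$2D_O(x')\le2D_O(x)+k_j\big((x_j')^2-x_j^2\big).$$

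This gives the third condition. ∎

**Theorem 4.5.** *Assume (3.3) and let $O$ be solid. Then, for all $T>0$, $x\in O$ and $r\in\mathbb R$,*

$$e(T,x,r)\le\sqrt{2A_2}\,\Gamma(x).$$

*Proof.* We may assume that $x\neq0$ and, after reflecting coordinates, that all $x_j\ge0$. Take $0<\varepsilon<1\wedge T$ with $\Gamma(x)+\varepsilon<D_0(x)$. Given a strategy, put $\eta=\xi-Y$. Then $\beta(\xi,Y)=|\eta|^2$, which is integrable on $[0,T]$ by (2.3). Let

$$\varepsilon_t=\varepsilon\Big(1+\int_0^t|\eta|^2ds\Big)^{-2},\qquad\text{so that}\qquad\int_0^T\varepsilon_t|\eta_t|^2dt\le\varepsilon .$$

*Step 1: the coupling.* Let $t_j$ be the first zero of the coordinate $X_j$. For $t\ge t_j$, put $z_j=\chi_j=0$. For $t<t_j$, put $\chi_j=1\wedge(z_j/X_j)$. Starting from $(z,h)=(x,T)$, we solve

$$\dot h=-a^2,\qquad\dot z=-\frac{a^2}hz-a\zeta, \tag{4.2}$$

where

$$a=1\vee\frac{|KX|}{|Kz|},\qquad n=\frac{Kz}{|Kz|},\qquad\zeta_j=\max\{\chi_j\eta_j^+,\ \mu n_j\}.$$

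The number $\mu\ge0$ is determined by

$$|\zeta|^2=(1+\varepsilon_t)|\eta|^2. \tag{4.3}$$

The first entry of the maximum will keep $z$ below $X$. The second spends the rest of the budget on decreasing $D_0(z)$. We stop at the first time $\theta$ at which $D_0(z)=\Gamma(x)+\varepsilon$ or $h=\varepsilon$.

We check that this system is well posed. If $\eta=0$, then $\mu=0$ and $\zeta=0$. Otherwise $|\zeta|^2$ is a convex function of $\mu$ which is at most $|\eta|^2$ at $0$ and at least $\mu^2$ everywhere. So (4.3) has a unique root. It lies in $]0,2|\eta|]$, and the one-sided slopes there are at least $\varepsilon_t|\eta|/2$.

For $\mu\le2|\eta|$, the quantity $|\zeta|^2$ is Lipschitz in $(\chi,n)$ with a constant of order $|\eta|^2$. Hence the root $\mu$, and with it $\zeta$, is Lipschitz in $(\chi,n)$ with a constant of order $|\eta|/\varepsilon_t$. This constant is pathwise integrable. Carathéodory's theorem gives a unique adapted solution between consecutive times $t_j$, up to $\theta$.

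Each $z_j$ is nonincreasing. It stays positive before $t_j$, because $|\dot z_j|$ is bounded by a locally integrable multiple of $z_j$. Since $a\ge1$, we have $h_t\le T-t$ and $\theta\le T-\varepsilon$. On the set where $t<t_j$ and $z_j>X_j$,

$$\dot z_j\le-\frac{z_j}{T-t}-\eta_j^+\le-Y_j-\eta_j=\dot X_j .$$

Thus $z_j\le X_j$ before $t_j$. In particular, if $t_j\le\theta$, then $z_j$ tends to $0$ at $t_j$, and the construction continues with fewer coordinates.

We obtain a process $z$ on $[0,\theta]$ with $0\le z_j\le|X_j|$. It is absolutely continuous, since $|Kz|$ and $h$ stay away from $0$. Moreover $a=|KX|/|Kz|$, so $\dot C=a^2$ and $w=z/h+\zeta/a$. Hence $\dot C\beta(w,z/h)=|\zeta|^2$. By (4.3), condition (a) of Lemma 4.1 holds with $\delta_1=\varepsilon$.

*Step 2: an inequality for $\zeta$.* We claim that

$$|\nu|\le1\ \text{ and }\ \chi_j\nu_j\le n_j\text{ for all }j\quad\Longrightarrow\quad\nu\cdot\eta\le n\cdot\zeta . \tag{4.4}$$

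We may assume $\eta\ne0$. Put $y=\zeta/\mu-n$, whose coordinates are nonnegative, and $\tilde y_j=\chi_jy_j$. If $y_j>0$, then $\zeta_j=\chi_j\eta_j$. Hence $y\cdot\zeta=\tilde y\cdot\eta$. Furthermore,

$$|\nu+\tilde y|^2\le1+2n\cdot y+|y|^2=|n+y|^2 .$$

Since $|\eta|\le|\zeta|$ and $\zeta=\mu(n+y)$, we get

$$(\nu+\tilde y)\cdot\eta\le|n+y|\,|\zeta|=(n+y)\cdot\zeta.$$

This proves (4.4).

*Step 3: $X$ does not exit before $\theta$.* Take $\pi$ from Lemma 4.4 and put $\nu=\pi/|KX|$. Then $|\nu|\le1$ and $\chi_j\nu_j\le k_jz_j/|KX|\le n_j$. By (4.1) and (4.4),

$$\frac d{dt}D_O(X)=-\frac{\pi\cdot X}{T-t}-|KX|\,\nu\cdot\eta\ge-\frac{2D_O(X)}{T-t}-|KX|\,n\cdot\zeta .$$

On the other hand, (4.2) gives

$$\frac d{dt}D_0(z)=-\frac{2a^2}hD_0(z)-|KX|\,n\cdot\zeta\le-\frac{2D_0(z)}{T-t}-|KX|\,n\cdot\zeta .$$

The difference $G=D_0(z)-D_O(X)$ thus satisfies $\dot G\le-2G/(T-t)$. It follows that

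$$G_t\le(1-t/T)^2G_0\le\Gamma(x).$$

On $[0,\theta]$ we therefore have $D_O(X)\ge\varepsilon$, so $\theta\le\tau$.

*Step 4: condition (b).* If $h_\theta=\varepsilon$, the linear path has excess at most $A_2q(x)\varepsilon/6$. Otherwise take

$$\gamma_j(s)=z_j(\theta)\min\big\{e^{-\sqrt{A_2/2}\,k_js},\ 1-s/h_\theta\big\}.$$

Its excess is at most the integral of $f+\frac{A_2}2q$ along the exponential path on $[0,\infty[$. This integral equals $\sqrt{2A_2}\,D_0(z_\theta)=\sqrt{2A_2}\,(\Gamma(x)+\varepsilon)$. Apply Lemma 4.1 and let $\varepsilon\downarrow0$. ∎

Combining the three theorems, we obtain the region of exactness.

**Corollary 4.6.** *In the setting of Theorem 4.2 (ii) or of Theorem 4.5,*

$$E(O)=\{x\in O:\ D_0(x)\le D_O(x)\}$$

*for every utility satisfying (2.1). If $u(r)=-e^{-Ar}$, then*

$$\sup_Te(T,x,r)=\lim_{T\to\infty}e(T,x,r)=c(A)\Gamma(x).$$

For power costs on $]-L,L[$, this region is $|x|\le2^{-p/(3p-2)}L$. For quadratic costs on the ellipsoid $O=\{x\cdot Kx<L^2\}$, we have $D_O=L^2/2-D_0$ in $O$, and so $E(O)=\overline O/\sqrt2$. In particular, balls attain the bound of Corollary 3.3 when $k_1=k_d$.

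**Remark 4.7.** Theorem 4.5 fails without a geometric assumption. Let $K=\operatorname{diag}(1,100)$, $x=(1,\sqrt2/10)$ and $O=\{y:y\cdot Ky<6\}\setminus\{x/2\}$. Both the origin and the outer boundary are at distance $3/2$ from $x$. By (3.4), twice the distance from $x$ to $x/2$ is

$$\inf_{s>0}\big(\psi(s)+2\psi(100s)\big),\qquad\psi(s)=\frac1{4\sinh s}+\frac54\tanh\frac s2 .$$

We have $\psi\ge3/4$ everywhere, $\psi\ge9/8$ on $[3,\infty[$, and $\psi>3$ on $]0,0.03]$. So the infimum is at least $3$, and $\Gamma(x)=0$.

Now take $u(r)=-e^{-2r}$. By Schied, Schöneborn and Tehranchi (2010), $V=u\big(r-\sum_jk_jx_j^2\coth(k_jT)\big)$. The sum equals $|x|^2/T+q(x)T/3$, up to a term of order $T^3$. The linear strategy exits at time $T/2$, which gives

$$V^O\ge u\big(r-|x|^2/T-7q(x)T/24\big).$$

Hence $e(T,x,r)>0$ for small $T$. ◇

## 5. Numerical scheme and convergence result

In this section we take $d=1$, $f(\xi)=\lambda\xi^2$, $u(r)=-e^{-Ar}$, $\bar B=0$ and $O=]-L,L[$. Put $\kappa=\sigma\sqrt{A/(2\lambda)}$. By Schied, Schöneborn and Tehranchi (2010),

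$$\log(-V)=-Ar+A\lambda v,\qquad v(t,x)=\kappa x^2\coth(\kappa t).$$

### 5.1. The truncated solution

**Proposition 5.1.** *We have $\log(-V^O)=-Ar+A\lambda v^O$, where*

$$v^O(t,x)=v(t,x)\wedge\inf_{0<s<t}\Big\{\frac{\kappa(L-|x|)^2}{\sinh\kappa s}+\kappa(x^2+L^2)\tanh\frac{\kappa s}2+\frac{L^2}{t-s}\Big\}. \tag{5.1}$$

*This function is continuous on $]0,\infty[\times[-L,L]$ and is a viscosity solution of*

$$\varphi_t+\tfrac14\varphi_x^2=\kappa^2x^2\qquad\text{in } ]0,\infty[\times O. \tag{5.2}$$

*It also satisfies*

$$\frac{x^2}t\le\varphi(t,x)\le\frac{4L|x|}t+\kappa^2L^2t,\qquad\varphi(t,\pm L)=\frac{L^2}t. \tag{5.3}$$

*Proof.* For a strategy with horizon $t$, let

$$J=\int_0^\tau(\xi^2+\kappa^2X^2)\,ds+\frac{X_\tau^2}{t-\tau},$$

where the last term is $0$ if $\tau=t$. Then $-u(\rho_\tau)=e^{-Ar}\,\mathcal E(-AM)_\tau\,e^{A\lambda J}$. The stochastic exponential has mean one, since $X$ is bounded up to $\tau$. Hence $v^O$ is the infimum of $J$ over deterministic paths.

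The two terms of (5.1) are the least costs of reaching $0$ at time $t$, and of reaching $\pm L$ at a time $s<t$. A path that meets $\pm L$ earlier does not become more expensive when stopped there, by Jensen's inequality. This proves (5.1).

The lower bound in (5.3) is again Jensen's inequality. The upper bound follows from $v\le x^2/t+\kappa^2x^2t/3$. Letting $s\downarrow0$ in (5.1) gives the boundary value.

For $|x|<L$, the expression in braces blows up at both ends of $]0,t[$, locally uniformly, so $v^O$ is continuous there. At $|x|=L$ it is upper semicontinuous by (5.1), and lower semicontinuous by (5.3). Finally, (5.2) follows from the dynamic programming principle of the deterministic problem. ∎

### 5.2. Convergence of the explicit scheme

Let $\Delta x=L/N$, $x_i=i\Delta x$ and $t_n=n\Delta t$. For $|i|<N$ and $k\in\mathbb Z$, the explicit scheme of Lazgham (2016, Section 5.1) reads

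$$
\begin{aligned}
\frac{w^{n+1}_{i,k}-w^n_{i,k}}{\Delta t}&+\frac{\sigma^2x_i^2}{2\Delta r^2}\Big(2w^n_{i,k}-w^n_{i,k-1}-w^n_{i,k+1}-(w^n_{i,k}-w^n_{i,k+1})^2\Big)\\
&-\frac{\Delta r}{4\lambda\Delta x^2}\,\frac{\max(w^n_{i,k}-w^n_{i-1,k},\,w^n_{i,k}-w^n_{i+1,k},\,0)^2}{w^n_{i,k}-w^n_{i,k-1}}=0,
\end{aligned}
$$

with $w=\tilde u$ for $n=1$ and for $|i|=N$. Its solution is $w^n_{i,k}=-Ak\Delta r+A\lambda v^n_i$, where

$$v^{n+1}_i=v^n_i-\frac{\Delta t}4\Big(\frac{v^n_i-m^n_i}{\Delta x}\Big)^2+\Delta t\,\kappa^2x_i^2,\qquad m_i^n=\min(v^n_{i-1},v^n_i,v^n_{i+1}), \tag{5.4}$$

with $v^1_i=x_i^2/\Delta t$ and $v^n_{\pm N}=g_n:=L^2/t_n$.

Put $P=\Delta x/\Delta t$. The CFL condition (5.1) of that paper implies $\Delta t\le\frac83\lambda A^2\Delta r\Delta x^2$. It therefore forces $P\to\infty$ as the mesh is refined. The first step of (5.4) need not be monotone, however small $\Delta t$ is. The next lemma shows that all later steps are.

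**Lemma 5.2.** *Fix $T>0$. Let $N\ge20$, and let $P$ be large enough in terms of $\kappa$, $L$ and $T$. Then, for $n\ge2$, $t_n\le T$ and $|i|<N$:*

(a) $v_i^n\le4L|x_i|/t_n+\kappa^2L^2t_n$;

(b) $v^n_i-m^n_i\le2P\Delta x$;

(c) $v^n_i\le L^2/t_n+(L-|x_i|)(5L/t_n+2\kappa L)$ *if* $t_n\ge3L/P$;

(d) $v^n_i\ge\pi x_i-\pi^2t_n/4-|\pi|\Delta x/4$ *for every real $\pi$ with* $|\pi|\le P$.

*Proof.* A direct computation gives

$$v^2_i=P\big(|x_i|-\Delta x/4\big)^++\Delta t\,\kappa^2x_i^2,\qquad|i|<N. \tag{5.5}$$

Let $H(s)=(s^+)^2/4$ for $s\le2P$, extended affinely with slope $P$. The function

$$F(a,b)=a-\Delta t\,H\big((a-b)/\Delta x\big)$$

is nondecreasing in both arguments and commutes with the addition of constants. We prove the four estimates for the iteration

$$v^{n+1}_i=F(v^n_i,m^n_i)+\Delta t\,\kappa^2x_i^2,\qquad n\ge2, \tag{5.6}$$

started from (5.5), with the same boundary values. By (b), it then coincides with (5.4).

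(a) Let $\varphi_n=4L/(t_n+3.9L/P)$. Then $\varphi_2\ge P$, $\varphi_n\le2P$, and $L(\varphi_n-\varphi_{n+1})\le\Delta t\,\varphi_n^2/4$. Induction gives

$$v^n_i\le\varphi_n|x_i|+\kappa^2L^2t_n. \tag{5.7}$$

For $i\neq0$, bound $m_i^n$ by the value at the neighbor closer to the origin. For $i=0$, use $v_0^{n+1}\le v_0^n$.

(b) Put $G_n=1.8P+2\kappa^2Lt_n$, which is at most $1.85P$ for large $P$. We show by induction that $v^n_i-v^n_j\le G_n\Delta x$ for each interior node $i$ and each neighbor $j$.

Suppose first that $j$ is interior. The case $n=2$ follows from (5.5). The induction hypothesis gives $v_i^n\le v_j^n+G_n\Delta x$ and $m^n_i\le v^n_j\le m^n_j+G_n\Delta x$. By the properties of $F$, we get $v_i^{n+1}-v_j^{n+1}\le G_{n+1}\Delta x$.

Suppose now that $|j|=N$. As long as $s:=Pt_n/L\le1.25$, we have

$$g_n-L\varphi_n=PL\,\frac{3.9-3s}{s(s+3.9)}\ge\frac{PL}{50}\ge\kappa^2L^2T.$$

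So $v_i^n\le g_n$ by (5.7). This includes $n=2$. If instead $Pt_{n+1}/L>1.25$, then $Pt_n/L\ge1.2$, and therefore $g_n-g_{n+1}\le0.7P^2\Delta t$. For large $P$,

$$
\begin{aligned}
v_i^{n+1}&\le F(g_n+G_n\Delta x,\,g_n)+\Delta t\,\kappa^2L^2\\
&\le g_n+G_n\Delta x-\Delta t\,(0.81P^2-\kappa^2L^2)\le g_{n+1}+G_n\Delta x .
\end{aligned}
$$

(c) Denote the right-hand side by $b^n_i$. Since $N\ge20$, there is $n_1$ with $1.85P\le5L/t_{n_1}\le1.95P$, and then $t_{n_1}\le3L/P$. The proof of (b) gives $v^{n_1}\le b^{n_1}$. For $n\ge n_1$, the slope of $b^n$ is at most $2P$, and $b^n_{\pm N}=g_n$. Using a neighbor closer to the boundary, we obtain by induction

$$v^{n+1}_i\le b^n_i-\frac{\Delta t}4\Big(\frac{5L}{t_n}+2\kappa L\Big)^2+\Delta t\,\kappa^2L^2\le b^n_i-\frac{6L^2\Delta t}{t_n^2}\le b^{n+1}_i .$$

(d) The right-hand side solves (5.6) without its nonnegative source term. It lies below $v^2$ by (5.5), and below $g_n$ on the boundary. Monotonicity gives the claim. ∎

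**Theorem 5.3.** *In the setting of this section, let $\Delta x\to0$ and $\Delta t/\Delta x\to0$. Then $v^n_i$ converges to $v^O$, locally uniformly on $]0,\infty[\times[-L,L]$. The limiting error of the scheme in $W=\log(-V)$ is therefore $A\lambda(v-v^O)$. It vanishes for all $t$ if and only if $|x|\le L/\sqrt2$, and*

$$\lim_{t\to\infty}A\lambda(v-v^O)(t,x)=A\lambda\kappa\,(2x^2-L^2)^+ .$$

*Proof.* By Lemma 5.2, the half-relaxed limits $v^*$ and $v_*$ are finite and satisfy (5.3). The scheme (5.6) is monotone and, since $P\to\infty$, consistent with (5.2). By the argument of Barles and Souganidis (1991), $v^*$ is a subsolution and $v_*$ is a supersolution of (5.2) in the interior.

We use the comparison principle for (5.2) on bounded cylinders: a bounded upper semicontinuous subsolution lying below a bounded lower semicontinuous supersolution on the parabolic boundary lies below it everywhere (Crandall, Ishii and Lions, 1992, Section 8).

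Let $\varphi$ be a subsolution and $\psi$ a supersolution, both satisfying (5.3). For $\delta,s>0$,

$$\varphi(s+\delta,x)\le\frac{4L|x|}\delta+\kappa^2L^2(s+\delta)\le\psi(s,x)+\frac{4L^2s}{\delta^2}+\kappa^2L^2(s+\delta).$$

Also $\varphi(t+\delta,\pm L)\le\psi(t,\pm L)$. Comparing from time $s$ onward and letting $s\downarrow0$, we get

$$\varphi(t+\delta,x)\le\psi(t,x)+\kappa^2L^2\delta .$$

Apply this to the pairs $(v^*,v^O)$ and $(v^O,v_*)$, and let $\delta\downarrow0$. Continuity of $v^O$ gives $v^*\le v^O\le v_*$, which proves the convergence.

For $|x|<L$ we have $e=\lambda(v-v^O)$, so the remaining assertions follow from Corollary 4.6 and (3.2). For $|x|=L$ they follow from (5.3). ∎

## 6. Numerical examples

### 6.1. Exponential utility

The first experiment of Lazgham (2016) uses $\lambda=\sigma=0.1$, $A=1$, $L=1$, $r=-43.3333$, and horizons up to $10$. Here $\kappa\approx0.2236$, $v(10,1)\approx0.2288$ and $v^O(10,1)=0.1$.

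At $x=\pm1$ and $t=10$, the error in $W$ is thus about $0.0129$ on every mesh. This is $0.0297\%$ of $W\approx43.356$, in agreement with the maximal error of $0.03\%$ reported there for long horizons. The percentage is small because $W$ contains the term $-Ar$, which the scheme reproduces exactly. Relative to the liquidation cost $A\lambda v$, the same error is $56\%$.

The error also reaches the interior. We have $v(10,0.9)\approx0.1853$, while the choice $s=0.4$ in (5.1) gives $v^O(10,0.9)\le0.1473$. At this point, the limit of the scheme underestimates the liquidation cost by more than $20\%$.

### 6.2. Mixtures of exponential utilities

The second example of Lazgham (2016) uses a mixture of two exponential utilities, quadratic costs and $L=2$. No formula for $V$ is available there, but (2.1) holds, and Corollary 4.6 gives $E(O)=[-\sqrt2,\sqrt2]$.

That paper observes concavity of the computed function on about $[-1.45,1.45]$, which is close to this interval. We do not claim to derive this observation, since the computation also involves a coarse mesh and a truncation in $r$.

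For quadratic costs in one dimension, the rule for choosing the domain is the same for every utility satisfying (2.1). The truncation with boundary values $\tilde u$ is exact on $[-a,a]$ for all horizons if and only if $L\ge\sqrt2\,a$.
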